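\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of the overlap guarantee]{A short proof of the overlap guarantee for the greedy maximization of submodular set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C27, 90C59, 68W25}
\keywords{curvature, greedy algorithm, overlap, performance guarantee, submodular function}

\begin{document}

\begin{abstract}
Laitila and Moilanen found a tight performance guarantee for the greedy maximization of a nondecreasing submodular set function, in terms of the total curvature and the number of elements common to the greedy and optimal solutions. We give a short, self-contained proof of their theorem. Subtracting the same number from the greedy and optimal values reduces the guarantee to a geometric recurrence, in which the positions of the common elements play no role. The proof needs no linear programming and no rearrangement argument, and it includes the guarantee of Conforti and Cornu\'ejols.
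\end{abstract}

\maketitle

\section{Introduction}

Fix a set $X$ with $n$ elements and an integer $T$ with $1\le T\le n$. This note concerns the problem
\begin{align}\label{prob}
\max\{f(S)\colon S\subset X,\ |S|=T\},
\end{align}
where $f\colon 2^X\to\mathbb R_+$ is not identically zero and $f(\emptyset)=0$. The \emph{gain} of an element $x\notin S$ at $S$ is $f(x\mid S)=f(S\cup\{x\})-f(S)$. We take $f$ to be nondecreasing and submodular, which means that
\begin{align*}
f(x\mid S)\ge f(x\mid R)\ge 0\qquad\text{for } S\subset R\subset X\setminus\{x\}.
\end{align*}
The \emph{total curvature} of $f$ is the least $\alpha\in[0,1]$ such that $f(x\mid X\setminus\{x\})\ge(1-\alpha)f(\{x\})$ for all $x\in X$. We compare an optimal solution $S_{opt}$ of \eqref{prob} with a greedy solution $S_{gr}$, obtained as follows.

\begin{algorithm}\label{alg}
Start from $S_0=\emptyset$. For $t=1,\dots,T$, let $y_t\notin S_{t-1}$ be an element of largest gain at $S_{t-1}$, with ties broken arbitrarily, and put $S_t=S_{t-1}\cup\{y_t\}$. Return $S_{gr}=S_T$.
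\end{algorithm}

For integers $0\le m\le T$, and with the convention $0^0=1$, put
\begin{align*}
G(T,\alpha,m)=\frac1\alpha\left(1-\left(1-\frac{\alpha m}{T}\right)\left(1-\frac{\alpha}{T}\right)^{T-m}\right)
\end{align*}
and $\widetilde G(T,\alpha,n)=G(T,\alpha,\max\{0,2T-n\})$. Nemhauser, Wolsey and Fisher \cite{NWF78} proved that $f(S_{gr})/f(S_{opt})\ge G(T,1,0)$, by showing that the gap $f(S_{opt})-f(S_t)$ decays geometrically. Conforti and Cornu\'ejols \cite{CC84} raised the bound to $G(T,\alpha,0)$. Laitila and Moilanen \cite{LM} raised it further to $G(T,\alpha,m)$, where $m=|S_{opt}\cap S_{gr}|$ is the overlap of the two solutions.

In both refinements the difficulty comes from the steps at which Algorithm~\ref{alg} picks an element of $S_{opt}$. Conforti and Cornu\'ejols attach a linear program to each possible set of such steps and then compare these programs. The proof in \cite{LM} uses their comparison to move the common elements to the end of the run, and finishes with an explicit dual solution. Bian, Buhmann, Krause and Tschiatschek \cite{BBKT17} also follow the scheme of \cite{CC84} in their extension to nonsubmodular functions.

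For guarantees that do not involve $m$, there are arguments without linear programs. Gupta, Pequito and Bogdan \cite{GPB18} use a different notion of curvature to discard the terms contributed by the common elements. Neagu, Pemmaraju and Adhikari \cite{NPA26}, in the more general setting of batch selection, apply a gap recurrence to runs that avoid $S_{opt}$ and treat the other runs by a separate induction.

Our purpose is to prove the theorem of Laitila and Moilanen \cite[Theorem~1]{LM} by a single recurrence of the kind used in \cite{NWF78}. We state tightness for every possible overlap, as this takes no extra work.

\begin{theorem}\label{thm}
Let $\alpha\in(0,1]$ and $1\le T\le n$. If $f$ has total curvature at most $\alpha$, then any optimal and greedy solutions of \eqref{prob}, with overlap $m=|S_{opt}\cap S_{gr}|$, satisfy
\begin{align}\label{main}
\frac{f(S_{gr})}{f(S_{opt})}\ge G(T,\alpha,m)\ge\widetilde G(T,\alpha,n).
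\end{align}
Conversely, for every integer $m$ with $\max\{0,2T-n\}\le m\le T$, there are $f$, $S_{opt}$ and $S_{gr}$ with overlap $m$ for which the ratio equals $G(T,\alpha,m)$. In particular, $\widetilde G(T,\alpha,n)$ is attained. The total curvature of this $f$ is exactly $\alpha$, unless $n=1$, when every function has total curvature $0$.
\end{theorem}

The proof is given in Section~\ref{secproof}.

\begin{remark}
The direct analogue of the argument in \cite{NWF78} would be to show that the gain at step $t$ is at least $(f(S_{opt})-\alpha f(S_{t-1}))/T$. This can fail after an element of $S_{opt}$ has been picked with a large gain, as is also observed in \cite[Section~4.3]{NPA26}. Our new step is to lower the gain of each common element to the smallest gain of the run, and to lower the optimal value by the same total amount. The recurrence then works for the elements outside $S_{opt}$, and the $m$ common elements, whose gains are now equal, can be counted all at once. Restoring the subtracted amount to both values preserves the guarantee.
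\end{remark}

As in \cite{LM}, the theorem yields a guarantee that does not depend on $T$.

\begin{corollary}\label{cor}
Let $k=\lceil n/2\rceil$. Under the assumptions of Theorem~\ref{thm}, $f(S_{gr})/f(S_{opt})\ge G(k,\alpha,0)$, and equality can occur for $T=k$.
\end{corollary}

\begin{proof}
The number $1-\alpha\widetilde G(T,\alpha,n)$ is a product of nonnegative factors $1-\delta_j$ with $\sum_j\delta_j=\alpha$. There are $T\le k$ factors if $T\le n/2$, and $n-T+1\le k$ factors otherwise. After padding with ones, the inequality of arithmetic and geometric means bounds the product by $(1-\alpha/k)^k$. For $T=k$ there are $k$ equal factors, so equality holds. Now apply Theorem~\ref{thm}.
\end{proof}

Corollary~3 in the arXiv version of \cite{LM} has $\lfloor n/2\rfloor$ in place of $k$. The ceiling is needed: for $n=3$, $T=2$ and $\alpha=1$, Theorem~\ref{thm} gives an instance with ratio $3/4$, whereas $G(1,1,0)=1$.

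\section{Proof of Theorem \ref{thm}}\label{secproof}

Write $q=1-\alpha/T$. For $0\le m<T$ we have
\begin{align*}
G(T,\alpha,m+1)-G(T,\alpha,m)=\frac{\alpha m}{T^2}\,q^{T-m-1}\ge0.
\end{align*}
Two $T$-element subsets of $X$ share at least $2T-n$ elements, so this gives the second inequality in \eqref{main}. It also shows that $G(T,\alpha,m)\le G(T,\alpha,T)=1$.

We turn to the first inequality, and abbreviate $O=S_{opt}$ and $G=G(T,\alpha,m)$. By submodularity and the curvature assumption, for $S,R\subset X\setminus\{x\}$,
\begin{align}\label{curv}
f(x\mid R)\ge f(x\mid X\setminus\{x\})\ge(1-\alpha)f(\{x\})\ge(1-\alpha)f(x\mid S).
\end{align}
Let $a_t=f(y_t\mid S_{t-1})$, let $\lambda=\min_t a_t$, and put
\begin{align*}
U_t=\sum_{i\le t,\ y_i\notin O}a_i,\qquad
E=\sum_{i\le T,\ y_i\in O}(a_i-\lambda),\qquad
F=f(O)-E.
\end{align*}
Every term of $E$ is nonnegative, and $f(S_{gr})=U_T+m\lambda+E$.

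For $1\le t\le T$ we claim that
\begin{align}\label{chain}
\begin{split}
f(O)+(1-\alpha)U_{t-1}&\le f(O\cup S_{t-1})\\
&\le f(S_{t-1})+|O\setminus S_{t-1}|\,a_t\\
&\le U_{t-1}+E+Ta_t.
\end{split}
\end{align}
For the first inequality, add the elements $y_i\notin O$ with $i<t$ to $O$ in order. By \eqref{curv}, each gains at least $(1-\alpha)a_i$. For the second, add the elements of $O\setminus S_{t-1}$ to $S_{t-1}$. By submodularity and the greedy rule, each gains at most $a_t$. (These two steps reprove \cite[Lemma~5.1]{CC84}.) The third holds because $f(S_{t-1})\le U_{t-1}+E+|O\cap S_{t-1}|\,\lambda$ and $\lambda\le a_t$. Rearranging \eqref{chain}, we get
\begin{align}\label{key}
Ta_t\ge F-\alpha U_{t-1}.
\end{align}

The quantity $F-\alpha U_t$ starts at $F$ and does not change at a step with $y_t\in O$. At each of the other $T-m$ steps it drops by $\alpha a_t$, so that $F-\alpha U_t\le q(F-\alpha U_{t-1})$ by \eqref{key}. Hence $F-\alpha U_T\le q^{T-m}F$. Moreover, \eqref{key} at a step with $a_t=\lambda$ gives $T\lambda\ge F-\alpha U_T$, since $U_{t-1}\le U_T$. Therefore
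\begin{align*}
F-\alpha(U_T+m\lambda)\le\left(1-\frac{\alpha m}{T}\right)(F-\alpha U_T)\le\left(1-\frac{\alpha m}{T}\right)q^{T-m}F.
\end{align*}
This says that $U_T+m\lambda\ge GF$. Since $G\le1$ and $E\ge0$, we conclude that
\begin{align*}
f(S_{gr})\ge GF+E\ge G\cdot(F+E)=Gf(O),
\end{align*}
which proves \eqref{main}.

\medskip

For tightness we use the example of \cite[Theorem~5.4]{CC84} as adapted in \cite{LM}, padded with elements of gain zero as in \cite{BBKT17}. Suppose first that $d=T-m\ge1$. Since $T+d\le n$, we can choose a $T$-element set $B\subset X$ and distinct elements $x_1,\dots,x_d\notin B$. Define
\begin{align*}
u(S)=|S\cap B|,\qquad w(S)=\sum_{i\colon x_i\in S}q^{i-1},\qquad f=u+w-\frac{\alpha}{T}\,uw.
\end{align*}
The gains of $x_i$ and of $b\in B$ are
\begin{align*}
f(x_i\mid S)=q^{i-1}\left(1-\frac{\alpha u(S)}{T}\right),\qquad f(b\mid S)=1-\frac{\alpha w(S)}{T},
\end{align*}
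and all other gains are zero. Both $u$ and $w$ are nondecreasing with values in $[0,T]$. So each gain is nonincreasing in $S$, is at most $1$, and is at least $1-\alpha$ times its value at $\emptyset$. Also $f(\{x_1\})=1$ and $f(x_1\mid X\setminus\{x_1\})=1-\alpha$. Thus $f$ is nondecreasing and submodular with total curvature $\alpha$, and $S_{opt}=B$ is optimal, with value $T$.

At $S=\{x_1,\dots,x_t\}$ we have $u(S)=0$ and $1-\alpha w(S)/T=q^t$. If $t<d$, the largest available gain is therefore $q^t$, and $x_{t+1}$ attains it. Hence Algorithm~\ref{alg} may pick $x_1,\dots,x_d$ and then $m$ elements of $B$. For this run the overlap is $m$ and
\begin{align*}
1-\frac{\alpha f(S_{gr})}{T}
=\left(1-\frac{\alpha u(S_{gr})}{T}\right)\left(1-\frac{\alpha w(S_{gr})}{T}\right)
=\left(1-\frac{\alpha m}{T}\right)q^{T-m},
\end{align*}
that is, $f(S_{gr})/f(S_{opt})=G(T,\alpha,m)$.

If $m=T$, the required ratio is $1$. For $n\ge2$ take $f(S)=\min\{|S|,n-\alpha\}$, which is nondecreasing and submodular with total curvature $\alpha$, and for $n=1$ take $f(S)=|S|$. All $T$-element sets are then optimal, so we may choose $S_{opt}=S_{gr}$. \qed

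\end{document}
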